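# Open diagrams: Keeping a DFA minimal while it is built, in near-linear expected time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ordered binary decision diagrams, and the weakly acyclic diagrams that extend them, are built one node at a time in a table that is always minimal. Their construction relies on the absence of cycles other than self-loops. We remove this restriction at a polylogarithmic cost. In an *open diagram*, the states of a deterministic automaton receive their transitions once, in any order, and may point to states whose transitions are still unknown. We give a randomized, error-free data structure that merges two states as soon as they accept the same language in every completion of the automaton. It processes $m$ transitions in total expected time $O(m\log^8 m)$, whereas minimizing after each step takes time $O(m^2\log m)$. As a consequence, the memoized top-down algorithms of decision diagrams extend to all regular languages, with a table that is minimal after every step and a polylogarithmic expected amortized overhead.

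## 1 Introduction

A library for ordered binary decision diagrams (OBDDs) [4] rests on one procedure, often called `make`. It receives the successors of a node and returns the only node of a shared table that represents the resulting function. All operations are memoized top-down recursions that call `make` once per subproblem. Their results are therefore minimal by construction, and testing equality amounts to comparing identifiers.

Blondin, Cadilhac, Cui, Czerner, Esparza and Schulz [3] asked how far this scheme extends to infinite languages. Their *weakly acyclic diagrams* (WADs) allow a node to be its own successor, and so capture the languages whose minimal deterministic finite automaton (DFA) has no cycles other than self-loops. However, this class is not closed under images by transducers. Their general algorithm for predecessors thus needs the promise that its result is weakly acyclic, and 7 of their 35 regular model checking instances end without an answer for this reason. They conclude by asking about languages such as $(a+b)^*b$.

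With longer cycles, a recursive call may run into a subproblem that has been started but not finished. So the table must contain nodes whose successors are not yet known. We call such nodes *open*. When an open node finally receives its successors, many pairs of nodes may become equivalent at once, for circular reasons that no comparison of successor tuples reveals. Running Hopcroft's algorithm [9] after each step finds these pairs, but takes total time $O(m^2\log m)$ for $m$ transitions. To our knowledge, no subquadratic bound was known for this problem.

We show that total expected time $O(m\log^8 m)$ suffices (Theorem 1). Nodes may be closed in any order, which may depend on earlier answers. Two nodes are merged at the first moment at which their languages agree in every completion. Randomness affects only the running time, and the memory is near-linear in the largest minimized table. The automaton must be deterministic, and a closed node cannot be modified. Without the latter condition, such a bound would refute the online matrix-vector conjecture (Proposition 7).

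The starting point is that the length of a shortest word separating two nodes can only grow as nodes get closed. These lengths change too often to be stored. Instead, we maintain a logarithmic number of runs of Moore's refinement [14]. Each run looks twice as far as the previous one, and uses the classes found by earlier runs as additional splitters, each with a random delay. The additional splitters shield distant nodes from small changes. The delays ensure that expensive repairs are paid for, on average, by a loss of entropy.

**Related work.** The closest work is that of Nicol and Frohme [15], who interleave the subset construction with minimization and put each unexplored state in a block of its own. This is exactly the equivalence that we maintain. They recompute it with Hopcroft's algorithm at heuristically chosen moments. Stanford and Veanes [17] detect dead states in logarithmic amortized time in graphs whose states get closed over time. In our setting, this corresponds to maintaining a single class, that of the empty language.

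Mauborgne [12] gave an incremental unique representation of regular trees with quadratic running time, which Horbach and Woop [10] refined. Bottom-up minimization takes linear time for acyclic automata [16], and for automata whose strongly connected components are simple cycles [1]. None of these methods has open nodes. Congruence closure [6] is incremental, but it computes a least fixed point and hence does not identify two copies of a cycle. The term "incremental minimization" is also used for two other problems: adding a word to a language [5], and minimizing a fixed automaton in an interruptible way [2].

We borrow several ideas. Amortizing against growing distances goes back to Even and Shiloach [7], and processing the smaller half to Hopcroft [9]. Our delays are inspired by the exponential shifts of Miller, Peng and Xu [13]. Our sorted lists are used like suffix arrays with longest common prefixes [11].

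**Structure of the paper.** Section 2 defines open diagrams and states the main theorem. Section 3 describes the data structure, Section 4 its repair procedure, and Section 5 its analysis. Section 6 derives the operations on regular languages, and Section 7 concludes. Routine proofs appear in the appendix.

## 2 Open diagrams

An *open diagram* over an alphabet $\Sigma$ is a finite set of nodes, each of which is *open* or *closed*. A closed node $q$ has an entry $q\colon(s,b)$, where $s=(q^a)_{a\in\Sigma}$ is a tuple of arbitrary nodes and $b\in\{0,1\}$ is an acceptance flag. An open node has no entry, and by convention we let $q^a=q$. We write $q^w$ for the node reached from $q$ by reading the word $w$.

Two nodes are *alike* if they are equal, or if both are closed and have the same flag. We write $p\equiv q$ if $p^w$ and $q^w$ are alike for all $w\in\Sigma^*$. This is an equivalence relation in which every open node forms a class of its own. A *completion* of a diagram is a DFA obtained by adding any finite number of nodes and giving an entry to each node that has none.

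**Proposition 1.** *We have $p\equiv q$ iff $p$ and $q$ accept the same language in every completion.*

Thus, $\equiv$ describes all the merges that are safe given the current information. A diagram is *minimal* if no two distinct nodes are equivalent. To *minimize* it, we replace every node by the oldest node of its class. We wish to support two operations:

- `fresh()` adds an open node and returns it;
- `close(q, s, b)` gives the entry $(s,b)$ to the open node $q$ and minimizes the diagram. It returns the sorted list of removed nodes, each with its replacement.

*Example 1.* Consider this minimal diagram over $\{a,b\}$, listed from oldest to youngest node.

| node | $a$ | $b$ | flag |
|---|---|---|---|
| $p$ | $p$ | $x$ | 0 |
| $x$ | $p$ | $z$ | 1 |
| $q$ | $q$ | $y$ | 0 |
| $y$ | | | open |
| $z$ | | | open |

The call `close(y, (q, z), 1)` merges $q$ into $p$ and $y$ into $x$. Note that no two entries were equal, and that $z$ is still open. The call `close(z, (p, z), 1)` then merges $z$ into $x$, which leaves the minimal DFA for $(a+b)^*b$. ∎

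We work on a word RAM with fair coins. Our main result is as follows.

**Theorem 1.** *There is a randomized implementation of* `fresh` *and* `close` *that never errs and has the following properties.*

1. *Starting from the empty diagram, any $N$ calls take total expected time $O(m\log^8 m)$, where $m=|\Sigma|N$. Each call may depend on the earlier answers.*
2. *It uses $O(\mu\log^2\mu)$ words of memory, where $\mu$ is $|\Sigma|$ times the largest number of nodes of the minimized diagram so far.*
3. *Flags and successors in the minimized diagram can be read in constant time.*

A binary encoding of the alphabet and a doubling argument, given in the appendix, reduce the theorem to the following case.

**Proposition 2.** *Let $V$ be a set of $n=2^\ell\ge2$ nodes over the alphabet $\{0,1\}$, all initially open. Suppose that nodes are closed one at a time, in a sequence that is independent of the algorithm's coins, and are never removed. The unions of $\equiv$-classes caused by each step can be reported online, without error, in total expected time $O(n\ell^8)$ and space $O(n\ell^2)$.*

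The next three sections prove this proposition.

## 3 A data structure for open diagrams

Consider two chains $p_1\to p_2\to\cdots$ and $q_1\to q_2\to\cdots$ with equal flags, which end in open nodes and are extended in turn. In each round, the shortest word separating $p_i$ from $q_i$ gets longer, for every $i$. Maintaining the partitions of Moore's algorithm would therefore require quadratically many changes. We use a more stable way of ordering the reasons why two nodes differ.

Throughout, let $B=\ell+1$ and $\Lambda=B^2$.

### 3.1 Tests and stamps

A *source* $\sigma$ has a set $X_\sigma\subseteq V$ and a *delay* $d_\sigma\in\mathbb N$. A *test* is a pair $(\sigma,w)$ with $w\in\{0,1\}^*$. Node $u$ *passes* this test if $u^w\in X_\sigma$, and the test *separates* two nodes if exactly one of them passes it. The *time* of the test is $t=d_\sigma+\Lambda|w|$, and its *stamp* is $(t,\sigma)$. We say that this stamp *names* $\sigma$.

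Stamps are ordered by time, and then by the order of creation of the sources. Tests are ordered by stamp, and then lexicographically by word. Note that tests with the same stamp have words of the same length.

Fix a finite set of sources and a *horizon* $T$, and discard all tests of time at least $T$. Let $\mathrm{st}(u,v)$ be the stamp of the first test that separates $u$ and $v$, or $\infty$ if there is none. We write $u<v$ if $u$ fails this test and $v$ passes it.

This is the lexicographic order on the vectors of test outcomes. Hence, in a list of nodes sorted by this order, with ties broken arbitrarily:

- $\mathrm{st}(u,v)$ is the least stamp of two neighbours between $u$ and $v$;
- for every $u\in V$ and every stamp $\theta$, the nodes $v$ of the list with $\mathrm{st}(u,v)>\theta$ form an interval.

Let $\mathrm{dir}(u,v)$ be the least stamp of a test $(\sigma,\varepsilon)$ that separates $u$ and $v$, or $\infty$. Let $\theta+\Lambda$ be the stamp $\theta$ with its time increased by $\Lambda$. It is $\infty$ if $\theta=\infty$ or if the horizon is reached. By considering the first letter of the word, we obtain

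$$\mathrm{st}(u,v)=\min\{\mathrm{dir}(u,v),\ \mathrm{st}(u^0,v^0)+\Lambda,\ \mathrm{st}(u^1,v^1)+\Lambda\}.\tag{1}$$

If the minimum is finite, then the leftmost term that attains it determines the order of $u$ and $v$. For the first term, the order is given by membership in $X_\sigma$. For the other two, it is the order of the successors.

### 3.2 Layers

We maintain partitions $Q_0,\dots,Q_\ell$ of $V$ and *layers* $0,\dots,\ell-1$, defined as follows.

- $Q_0$ groups the nodes that are alike.
- Layer $j$ has the horizon $T_j=3\cdot2^j\Lambda$. For each $i\le j$ and each class $X$ of $Q_i$, it has a source of *type* $i$ with set $X$ and with a delay smaller than $2^i\Lambda$.
- $Q_{j+1}$ groups the nodes $u,v$ with $\mathrm{st}(u,v)=\infty$ in layer $j$.

Different layers have different sources.

**Proposition 3.** *Whatever the delays, $Q_\ell$ is the partition into $\equiv$-classes.*

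*Proof.* Suppose that every class of $Q_0,\dots,Q_j$ is a union of $\equiv$-classes, as is the case for $j=0$. Since $u\equiv v$ implies $u^w\equiv v^w$, no test of layer $j$ separates equivalent nodes. So the same holds for $Q_{j+1}$.

Conversely, let $u\not\equiv v$. Moore's refinement of $Q_0$ stabilizes in fewer than $n$ rounds, so there is a word $w$ with $|w|<n$ such that $u^w$ and $v^w$ are not alike. Thus, in layer $\ell-1$, a source of type $0$ separates $u$ and $v$ at a time smaller than $n\Lambda<T_{\ell-1}$. ∎

Each layer stores $V$ as a sorted list, together with the stamps of all pairs of neighbours. The list is kept in a balanced tree that supports insertion, deletion, access by position and range minima in time $O(\ell)$. So the stamp and order of any two nodes of the list are available in time $O(\ell)$. Each source keeps the set of neighbouring pairs whose stamp names it. Each node points to its source of each type, so $\mathrm{dir}(u,v)$ is also available in time $O(\ell)$.

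It remains to choose the delays. Every source has a *rank* $r\in[0..\ell]$, as in union by rank. When a source of type $i$ and rank $r$ is created, it receives the delay

$$d=2^i(rB+c)+e.$$

Here $c\in[0..\ell]$ is drawn with probability $2^c/(2^B-1)$, and $e\in[0..2^i-1]$ is drawn uniformly. All draws are independent. We have $d<2^i\Lambda$, as required. Moreover:

- **(D1)** Among sources of the same type, a higher rank means a strictly larger delay.
- **(D2)** We have $c=0$ with probability at most $1/n$. If $d$ is a value with $c\ge1$, then the value $d-2^i$ has half the probability of $d$.

Initially, all partitions consist of singletons, all ranks are $0$, and $\mathrm{st}=\mathrm{dir}$. The lists are obtained by sorting, in total time $O(n\ell^3)$.

### 3.3 Closing a node

Algorithm 1 updates the layers in increasing order. Within a layer, it updates the types in increasing order. The procedure `retire(σ)`, described in Section 4, deletes the source $\sigma$ from layer $j$, restores the sorted list, and reports the resulting unions of classes of $Q_{j+1}$.

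```
Algorithm 1: Closing a node.

close(x, s, b):
    write the entry x : (s, b), and update Q_0
    for j = 0, ..., ℓ-1:
        for i = 0, ..., j:
            for each union of two classes of Q_i reported in this call:
                let σ, τ be their sources in layer j, with rank(σ) ≤ rank(τ)
                merge(σ, τ)

merge(σ, τ):
    if rank(σ) = rank(τ):
        create a source τ' with the type and set of τ, and rank(τ) + 1
        retire(τ);  τ ← τ'
    X_τ ← X_τ ∪ X_σ
    retire(σ)
```

If the ranks are equal, then $\sigma$ is the older source. After each call to `merge`, a source of rank $r$ has at least $2^r$ nodes, so ranks do not exceed $\ell$. Source $\tau'$ takes over the record to which the nodes of $\tau$ point. The pointer of a node thus changes only when the node lies in $X_\sigma$, and it then moves to a source of higher rank. Over all layers and types, these changes cost $O(n\ell^3)$.

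**Lemma 1.** *The following actions change neither the stamp nor the order of any pair of nodes, in any layer: (a) writing the entry of $x$; (b) creating $\tau'$; (c) enlarging $X_\tau$.*

*Proof.* Fix two nodes $u$ and $v$.

(a) Call a test $(\rho,w)$ *plain* if no proper prefix of $w$ leads $u$ or $v$ to $x$. Neither this property nor the outcomes of a plain test depend on the entry of $x$. So it suffices to show that the first separating test is plain, both before and after the entry is written.

Suppose that $(\rho,w)$ is not plain, and let $w'$ be the shortest prefix of $w$ that leads $u$ or $v$ to $x$. If it leads both to $x$, then $(\rho,w)$ does not separate them. Otherwise, they are separated by the word $w'$ and the source of type $0$ with set $\{x\}$. The time of this test is smaller than $\Lambda+\Lambda|w'|\le\Lambda|w|$, so it precedes $(\rho,w)$.

(b) The tests $(\tau,w)$ and $(\tau',w)$ have the same outcomes, and the former comes first by (D1).

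(c) At this point, $\sigma$ has a smaller rank than $\tau$, so $(\sigma,w)$ precedes $(\tau,w)$. Hence $(\tau,w)$ can be the first separating test only if $(\sigma,w)$ does not separate $u$ and $v$. If both $u^w$ and $v^w$ lie in $X_\sigma$, then $(\tau,w)$ separates them neither before nor after the change. If neither lies in $X_\sigma$, then the outcomes of $(\tau,w)$ do not change. ∎

So stamps change only when a source is deleted, and this can only increase them. By induction on $j$, every partition $Q_j$ changes only by unions of classes, as Algorithm 1 assumes.

The next lemma is the purpose of the layers. However large the horizon, a source of type $i$ matters only up to time $T_i$.

**Lemma 2.** *Consider the start of a call* `retire(σ)` *in layer $j$, where $\sigma$ has type $i$. Every stamp $\mathrm{st}(u,v)$ that names $\sigma$ has time smaller than $T_i$.*

*Proof.* This is clear if $i=j$, so let $i<j$. Let $Q_i^{\mathrm{old}}$ and $Q_{i+1}^{\mathrm{old}}$ be the partitions before the current call to `close`. The set $X_\sigma$ is a union of classes of $Q_i^{\mathrm{old}}$. Since types are processed in increasing order, the sources of type $i+1$ in layer $j$ are still the classes of $Q_{i+1}^{\mathrm{old}}$. By Lemma 1(a), the old sources of layer $i$ define $Q_{i+1}^{\mathrm{old}}$ under the current transitions as well.

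Let $(\sigma,w)$ be the first test that separates $u$ and $v$. Towards a contradiction, suppose that $w=w'w''$ with $|w''|=2^{i+1}$. The word $w''$ leads $u^{w'}$ and $v^{w'}$ to different classes of $Q_i^{\mathrm{old}}$. So an old source of layer $i$ separates these two nodes at a time smaller than $2^i\Lambda+2^{i+1}\Lambda=T_i$. Hence they lie in different classes of $Q_{i+1}^{\mathrm{old}}$.

In layer $j$, the word $w'$ and a source of type $i+1$ therefore separate $u$ and $v$, at a time smaller than $2^{i+1}\Lambda+\Lambda|w'|=\Lambda|w|$. This test precedes $(\sigma,w)$, a contradiction. Thus $|w|<2^{i+1}$, and $d_\sigma+\Lambda|w|<T_i$. ∎

## 4 Retiring a source

Algorithm 2 has two phases. It first extracts a set $M$ of nodes from the list, so that no remaining pair depends on $\sigma$. It then reinserts these nodes. Their positions may depend on each other cyclically, so it searches for all of them simultaneously, by increasing stamp.

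In the second phase, every node $u$ outside of the list has a *guess* $g(u)$, which is a node of the list. For a node $v$ of the list, we let $g(v)=v$. We evaluate (1) on the guesses:

$$\mathrm{est}(u,v)=\min\{\mathrm{dir}(u,v),\ \mathrm{st}(g(u^0),g(v^0))+\Lambda,\ \mathrm{st}(g(u^1),g(v^1))+\Lambda\}.$$

This takes time $O(\ell)$, and also yields an estimated order of $u$ and $v$.

```
Algorithm 2: Retiring a source.

retire(σ):
    M ← ∅                                                  // extraction
    while two neighbours u, v have a stamp θ that names σ:
        I_u ← {z in the list : st(u, z) > θ}
        I_v ← {z in the list : st(v, z) > θ}
        move the smaller of I_u and I_v from the list to M
    delete σ

    order M uniformly at random                            // reinsertion
    for u in M:  g(u) ← any node of the list
    while some node is outside of the list:
        u ← the first such node among those with least est(u, g(u))
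        θ ← est(u, g(u))
        if θ = ∞:
            report the pair (u, g(u)), and insert u next to g(u)
        else:
            I ← {v in the list : est(u, v) > θ}
            if I ≠ ∅:  g(u) ← the median of I
            else:      insert u according to the estimated order
```

### 4.1 Extraction

When an interval is removed, the stamp of the two new neighbours is a range minimum of the old list. At the end of the phase, the list is nonempty and no stamp of two neighbours names $\sigma$. Hence no stamp of two nodes of the list does. So the list remains correct when $\sigma$ is deleted. The phase takes time $O(1+|M|\ell^2)$.

We bound $|M|$ in terms of entropy. For a partition $P$ of $V$, let

$$H(P)=\sum_{C\in P}\frac{|C|}{n}\log_2\frac{n}{|C|}\ \in[0,\ell].$$

Let $P\wedge R$ be the common refinement of $P$ and $R$, and let $H(P\mid R)=H(P\wedge R)-H(R)$. Recall that $H(P\mid R)$ is nonnegative and does not increase when $R$ is refined.

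For a stamp $\theta$, let $P_{<\theta}$ and $P_{\le\theta}$ be the partitions of $V$ by the outcomes of all tests with stamp $<\theta$ and $\le\theta$ respectively, before $\sigma$ is deleted.

**Lemma 3.** *We have $|M|\le2n\sum_\theta H(P_{\le\theta}\mid P_{<\theta})$, where $\theta$ ranges over the stamps that name $\sigma$.*

*Proof.* In an iteration with stamp $\theta$, the sets $I_u$ and $I_v$ are what remains of two classes of $P_{\le\theta}$ within one class $C$ of $P_{<\theta}$. Fix $\theta$ and $C$, and let $C^*$ be a largest subclass of $C$.

The iterations for $(\theta,C)$ remove at most $|C\setminus C^*|$ nodes from the other subclasses. At most one of them removes nodes of $C^*$. As it chooses the smaller set, it removes at most $|C\setminus C^*|$ nodes as well.

Every subclass $C'\ne C^*$ has size at most $|C|/2$. Therefore

$$n\,H(P_{\le\theta}\mid P_{<\theta})=\sum_C\sum_{C'\subseteq C}|C'|\log_2\frac{|C|}{|C'|}\ \ge\ \sum_C|C\setminus C^*|.$$

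The claim follows by summing over $\theta$. ∎

### 4.2 Reinsertion

In this subsection, $\mathrm{st}$ refers to the layer without $\sigma$.

**Lemma 4.** *Suppose that the list is correct at the start of an iteration. Let $\theta^*$ be the least value of $\mathrm{st}(z,g(z))$ over the nodes $z$ outside of the list. For all $u,v\in V$, if one of $\mathrm{st}(u,v)$ and $\mathrm{est}(u,v)$ is at most $\theta^*$, then they are equal. If, moreover, they are finite, then the estimated order is correct.*

*Proof.* Every node agrees with its guess on all tests with stamp smaller than $\theta^*$. If $\theta^*=\infty$, then we are done by (1).

Otherwise, let $a\in\{0,1\}$ and compare the pairs $(u^a,v^a)$ and $(g(u^a),g(v^a))$. Either they have the same stamp and the same order, or both stamps are at least $\theta^*$. In the latter case, both exceed $\theta^*$ once $\Lambda$ is added. Thus, the terms that are at most $\theta^*$ are the same in (1) and in $\mathrm{est}(u,v)$, and they give the same orders. ∎

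**Proposition 4.** *Algorithm 2 is correct. Given $M$, it works in expected time $O(1+|M|\ell^3)$.*

*Proof. Correctness.* By Lemma 4, we have $\theta=\theta^*$ in each iteration, and $u$ is the first node outside of the list with $\mathrm{st}(u,g(u))=\theta$. If $\theta=\infty$, then $u$ belongs next to $g(u)$.

Otherwise, $I$ is the interval of the nodes $v$ of the list with $\mathrm{st}(u,v)>\theta$. For all other nodes of the list, the estimated stamp and order are correct. So $I$ is found by binary search in time $O(\ell^2)$. If it is empty, then the search yields the position of $u$ and its stamps with both neighbours. If it is not, then $\mathrm{st}(u,g(u))$ increases. In particular, $\theta$ never decreases.

Pairs of nodes outside of $M$ keep their stamps. A node of $M$ is inserted with finite $\theta$ only if the list contains no node of its new class of $Q_{j+1}$. Otherwise, it is reported together with such a node. So the reported pairs and the old $Q_{j+1}$ generate the new $Q_{j+1}$. A union-find structure discards the redundant pairs.

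*Number of guesses.* Consider an iteration with node $u$ and finite $\theta$, and let $C=\{v\in V:\mathrm{st}(u,v)>\theta\}$. We claim that either $I=C\setminus M$, or else $C\subseteq M$ and $I$ consists of the first node of $C$ in the random order.

Indeed, suppose that $I$ contains some $u'\in M$. This node was inserted at a value $\theta'\le\theta$. At that moment, the list had no node of $C'=\{v\in V:\mathrm{st}(u',v)>\theta'\}$, which contains $C$. So every $v\in C$ was outside of the list, and its guess was outside of $C'$. This gives $\mathrm{st}(v,g(v))\le\theta'$, with equality by minimality of $\theta'$. Since the algorithm chose $u'$, it is the first node of $C$. This proves the claim.

Now fix $u$. Its successive sets $C$ are nested, and each excludes the previous guess. While $I=C\setminus M$ is nonempty, each such set is a subinterval of the previous one that avoids its median. So this case occurs at most $\ell+1$ times.

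For the other case, list $M$ by decreasing $\mathrm{st}(u,\cdot)$, independently of the random order. Each $C\subseteq M$ is a prefix of this sequence. So the guesses are distinct left-to-right minima of a uniformly random permutation. Position $k$ is such a minimum with probability $1/k$, independently of the other positions. The number $R_u$ of minima thus satisfies
$$\mathbb E[2^{R_u}]=\prod_{k\le|M|}(1+1/k)=|M|+1,$$
and hence $\Pr[\max_uR_u\ge r]\le n(n+1)2^{-r}$. Let $K\le\ell+2+\max_uR_u$ be the largest number of iterations spent on one node. It follows that $\mathbb E[K^2]=O(\ell^2)$.

*Running time.* We keep the values $\mathrm{est}(u,g(u))$ in a heap. While $g(u)$ is fixed, the value of $u$ depends only on the guesses of $u^0$, $u^1$, $g(u)^0$ and $g(u)^1$. We register $u$ with these four nodes, and recompute its value when one of their guesses, or its own, changes. This happens $O(K^2)$ times per node, at a cost of $O(\ell)$ each. Together with the binary searches, the time is $O(|M|(K^2\ell+K\ell^2))$, whose expectation is $O(|M|\ell^3)$. ∎

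## 5 Amortized analysis

It remains to bound the number of extracted nodes. A single call to `retire` may extract many nodes and increase their stamps only slightly. However, had the delay of the source been smaller by $2^i$, its deletion would have made substantial progress. By (D2), that smaller delay was half as likely.

**Proposition 5.** *Let $i\le j<\ell$. Over all calls to* `retire` *on sources of type $i$ in layer $j$, the expected sum of $|M|$ is $O(n\ell^3)$.*

*Proof.* Fix the input and the coins of all layers below $j$. This fixes the calls to `merge` in layer $j$, and hence the sets, ranks and order of creation of its sources. Their delays remain independent.

For $t\in[0..T_i]$, let $P_t$ be the partition of $V$ by the outcomes of the current tests of layer $j$ with time smaller than $t$. We use the potential

$$\Phi=\sum_{t=1}^{T_i}H(P_t).$$

It lies between $0$ and $\ell T_i$. It does not change under the actions of Lemma 1, and it does not increase when a source is deleted.

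Consider a call `retire(σ)` with $\sigma$ of type $i$. Fix all delays except $d=d_\sigma$. Let $Z_t$ be the partition $P_t$ after the call. Let $Y_k$ be the partition by the outcomes of the tests $(\sigma,w)$ with $|w|=k$. Neither depends on $d$. Define

$$h_k(t)=H(Y_k\mid Y_0\wedge\dots\wedge Y_{k-1}\wedge Z_t).$$

As $Z_{t+1}$ refines $Z_t$, the function $h_k$ is nonincreasing.

*The gain.* Before the call, $P_t$ is the common refinement of $Z_t$ and of all $Y_k$ with $d+k\Lambda<t$. By the chain rule, the call decreases $\Phi$ by

$$G(d)=\sum_{k\ge0}\ \sum_{d+k\Lambda<t\le T_i}h_k(t).$$

*The cost.* Let $\theta=(d+k\Lambda,\sigma)$ be a stamp. We have $P_{\le\theta}=P_{<\theta}\wedge Y_k$, and $P_{<\theta}$ refines $Y_0\wedge\dots\wedge Y_{k-1}\wedge Z_{d+k\Lambda}$ whenever $d+k\Lambda<T_i$. In this case, $H(P_{\le\theta}\mid P_{<\theta})\le h_k(d+k\Lambda)$. If $d+k\Lambda\ge T_i$, then $P_{\le\theta}=P_{<\theta}$ by Lemma 2. So Lemma 3 yields

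$$|M|\le2n\,F(d),\qquad\text{where }F(d)=\sum_{k\,:\,d+k\Lambda<T_i}h_k(d+k\Lambda).$$

*The comparison.* Let $d$ be a value with $c\ge1$, and let $k$ occur in the sum $F(d)$. The sum $G(d-2^i)$ contains the $2^i$ terms $h_k(t)$ with $d+k\Lambda-2^i<t\le d+k\Lambda$. Each of them is at least $h_k(d+k\Lambda)$. Hence

$$G(d-2^i)\ge2^iF(d).$$

For the values with $c=0$, we use $|M|\le n$. By (D2), we obtain

$$\mathbb E|M|\ \le\ 1+\frac{2n}{2^i}\sum_{d\,:\,c\ge1}\Pr[d_\sigma=d]\;G(d-2^i)\ \le\ 1+\frac{4n}{2^i}\,\mathbb E[G(d_\sigma)].$$

We now average over the other delays and sum over all calls of type $i$. There are fewer than $2n$ of them, and their gains add up to at most $\ell T_i=3\cdot2^i\ell\Lambda$. So the expected sum is at most $2n+12n\ell\Lambda=O(n\ell^3)$. ∎

*Proof of Proposition 2.* Correctness follows from Lemma 1 and Propositions 3 and 4. There are $O(\ell^2)$ pairs $(i,j)$, so Proposition 5 bounds the expected number of extracted nodes by $O(n\ell^5)$. Each costs expected time $O(\ell^3)$ by Proposition 4. All other work takes expected time $O(n\ell^3)$. Each of the $\ell$ layers occupies $O(n\ell)$ words. ∎

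## 6 Operations on regular languages

The algorithms for OBDDs and WADs share one form. There is a set of subproblems $S$, each of which denotes a language $L(S)$. One can compute a bit $\mathrm{flag}(S)$ that tells whether $\varepsilon\in L(S)$, and a subproblem $\mathrm{next}(S,a)$ that denotes $\{w:aw\in L(S)\}$. Algorithm 3 runs any such recursion on an open diagram. The function `find` follows the replacements returned by `close`, using a union-find structure.

```
Algorithm 3: Top-down construction.

build(S):
    if memo[S] is undefined:
        q ← fresh();  memo[S] ← q
        for a in Σ:  s_a ← build(next(S, a))
        close(q, (find(s_a)) for a in Σ, flag(S))
    return find(memo[S])
```

**Proposition 6.** *Suppose that the diagram has no open node, the memo table is empty, and $N$ subproblems are reachable from $S$. Then* `build(S)` *returns the unique node with language $L(S)$, and removes no earlier node. It evaluates* next *$|\Sigma|N$ times and makes $2N$ calls to the data structure. The diagram is minimal after each of them.*

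By Theorem 1, the expected amortized overhead is $O(\log^8 m)$ per transition, where $m$ counts all transitions created so far. Let $n_q$ be the number of nodes reachable from $q$. The operations of [3] then extend to all regular languages as follows.

- Equality is a comparison of identifiers. So are emptiness and universality, once the nodes for $\emptyset$ and $\Sigma^*$ have been created.
- Complementing $q$ has $n_q$ subproblems. Any binary Boolean operation on $p$ and $q$ has at most $n_pn_q$.
- For the image or preimage under a length-preserving transducer, the subproblems are sets of pairs of a transducer state and a node, as in [3, Sect. 4.2]. No promise on the result is needed.

As for OBDDs, the last operation may have exponentially many subproblems. The memo table is not included in the space bound of Theorem 1.

Theorem 1 does not require a depth-first order. In particular, the intermediate minimization of [15] can be carried out after every explored state, under any exploration strategy, at a polylogarithmic expected amortized cost per transition.

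Finally, a standard reduction explains why entries are written only once. The online matrix-vector conjecture [8] states that, for every $\epsilon>0$, a Boolean $k\times k$ matrix cannot be multiplied with $k$ vectors, given one at a time, in total time $O(k^{3-\epsilon})$, even with randomization.

**Proposition 7.** *Consider diagrams over $\{0,1\}$ in which nodes can be added, closed and tested for equivalence, and in which the flag of a closed node can be changed. If, for some $\epsilon>0$, any $m$ such operations can be processed online in expected time $O(m^{3/2-\epsilon})$, then the conjecture is false.*

## 7 Conclusion

We have shown that a DFA can be kept minimal while its states receive their transitions, once each and in any order, in near-linear total expected time. So the top-down construction of minimal diagrams does not depend on acyclicity, up to a polylogarithmic expected amortized factor.

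We have neither optimized the exponent nor implemented the data structure. For weakly acyclic languages, the procedure `make` of [3] remains simpler and faster. We leave open whether randomness can be avoided, and whether a similar bound holds for bisimilarity of nondeterministic systems with open states.

## A Missing proofs of Section 2

*Proof of Proposition 1.* ⇒) Fix a completion, and extend $\equiv$ by equality on the new nodes. Two related nodes are equal, or else they were already closed, with the same flag and related successors. By induction on the length of words, related nodes accept the same words.

⇐) Let $p\not\equiv q$, and let $w$ be a shortest word such that $p^w$ and $q^w$ are not alike. Every proper prefix of $w$ leads $p$ and $q$ to nodes that are alike and distinct, and hence closed. So $w$ leads to the same two nodes in every completion. These nodes are distinct, and either their flags differ or one of them is open. In both cases, their flags differ in some completion. ∎

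*Proof of Theorem 1.* First, it does not matter when nodes are removed. Let $\pi$ map each node of a diagram to its replacement in the minimized diagram, and apply the same further additions and closings to both diagrams. Then $\pi$, extended by the identity, commutes with successors, and two nodes are alike iff their images are. So $p\equiv q$ iff $\pi(p)\equiv\pi(q)$ at all later times.

*Encoding.* Let $\Sigma=\{a_1,\dots,a_k\}$. For each node $q$, we reserve open binary nodes $q_1,\dots,q_k$ in the structure of Proposition 2. To close $q$ with flag $b$, we close each $q_i$ with flag $b$, with $0$-successor $(q^{a_i})_1$, and with $1$-successor $q_{\min(i+1,k)}$.

We have $p\equiv q$ iff $p_1\equiv q_1$. From left to right, the pairs $(p_i,q_i)$ with $p\equiv q$ consist of alike nodes, and their set is closed under successors. From right to left, the word $1^{i-1}0$ simulates the letter $a_i$.

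We store the class of each binary node explicitly, and relabel the smaller class upon a union. Each class records the oldest $q$ such that $q_1$ belongs to it, if there is one. This yields the replacements, and it allows successors to be read in constant time.

*Doubling.* At the start, and whenever `fresh` finds fewer than $k$ unused binary nodes, we begin a new phase. Let $\nu$ be the number of nodes of the minimized diagram, and let $n$ be the least power of two with $n\ge4k(\nu+1)$. We create a new structure with $n$ nodes, enter the minimized diagram into it, and discard the old structure.

In a phase that ends, the calls to `fresh` reserve at least $n-k\nu-k\ge3n/4$ binary nodes. In the last phase, $n=O(m)$. So the values of $n$ sum to $O(m)$, and each is $O(\mu)$. The time and space bounds follow from Proposition 2.

*Adaptivity.* The answers, the encoding and the phases are determined by the calls alone, because the structure never errs and the oldest node of each class survives. Hence the input of each phase is independent of our coins, even if the calls depend on earlier answers. ∎

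## B Missing proofs of Section 6

*Proof of Proposition 6.* Each reachable subproblem causes one call to `fresh`, one call to `close`, and $|\Sigma|$ evaluations of next. Without minimization, the new nodes would form a DFA with transitions given by next and flags given by flag. By induction on the length of words, the node of each subproblem $S'$ accepts $L(S')$ in this DFA. Replacements preserve flags and commute with successors, so the returned node accepts $L(S)$.

No node is open at the end, so distinct nodes have distinct languages by Proposition 1. The earlier nodes had distinct languages and are older than all new nodes. Hence none of them is removed. ∎

*Proof of Proposition 7.* Let $A$ be a Boolean $k\times k$ matrix. Create a node $\bot\colon((\bot,\bot),0)$, and nodes $y_1,\dots,y_k$ whose successors are both $\bot$. For $i,j\in[1..k]$, create a rejecting node $r_{i,j}$. Its $0$-successor is $y_j$ if $A_{ij}=1$, and $\bot$ otherwise. Its $1$-successor is $r_{i,j+1}$, where $r_{i,k+1}=\bot$.

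Given a vector $v$, set the flag of each $y_j$ to $v_j$. Then $(Av)_i=0$ iff $r_{i,1}\equiv\bot$. So $k$ vectors are processed with $O(k^2)$ operations in total. We may assume $\epsilon\le1/2$, and the expected time is then $O(k^{3-2\epsilon})$. ∎
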